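# A sharp finite-sample threshold for likelihood cuts in the imprecise Plackett-Luce model

Claude

*Autonomous unpublished manuscript*

**Abstract.** An imprecise Plackett-Luce model can be learnt by keeping all parameters whose relative likelihood is at least $\beta$. We determine how small $\beta$ must be for the resulting predictions to be reliable. We consider independent rankings of subsets of $n$ labels, drawn from one Plackett-Luce model and observed to a depth of at most $k$, with subsets and depths fixed in advance. We prove that the log-likelihood ratio exceeds $t\ge n$ with probability at most $k^n(Ct/n)^{2n}e^{-t}$, where $C$ is an absolute constant. This holds for all sample sizes, subsets and strengths, even when no maximum likelihood estimate exists. For an error probability $\delta\le 1/4$, the worst-case value of $\log(1/\beta)$ needed to retain the true parameter has order $n\log(k+1)+\log(1/\delta)$, and is asymptotic to $n\log k+\log(1/\delta)$ as $k\to\infty$. In the worst case, the same level is needed merely to avoid reversing one prescribed pair of labels.

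## 1. Introduction

The Plackett-Luce model [12, 14] describes a random ranking by one strength per label. The data used to learn these strengths are often scarce and uneven. Users rank different subsets, some only report their first choices, and some labels are hardly ever seen. A single estimated ranking may then assert much more than the data support.

Adam, Van Camp, Destercke and Quost [1] address this with an imprecise Plackett-Luce model. Following the likelihood approach to imprecise probability [4], they retain every parameter whose relative likelihood is at least $\beta$, and predict only the comparisons on which these parameters agree. Their inferences are guaranteed relative to the retained set, while $\beta$ is left to the user as a trade-off between precision and accuracy. To obtain a guarantee about the true model, one must know which values of $\beta$ are safe when data are scarce.

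The classical answer is the chi-square approximation of Wilks [18], which suggests $\log(1/\beta)\approx n/2$. It has been extended to paired comparisons with a growing number of labels, under conditions on the design and the strengths [19]. For longer rankings, the error bounds of [9] and the limit theorems of [10] require control of the strengths and of the connectivity of the design. Finite-sample confidence sets can also be built by splitting the sample [17] or by inverting the data-generating mechanism [5], but these sets are not the likelihood cuts of [1].

The closest results are finite-sample bounds on the likelihood ratio itself. For a multinomial distribution, Agrawal [2] obtains a bound that does not depend on the sample size. For logistic regression with $K$ observations in dimension $d$, where $K\ge d\ge3$, Chardon, Pathak and Zhivotovskiy [6] show that the worst-case $(1-\delta)$-quantile has order $d\log(eK/d)+\log(1/\delta)$. A concave log-likelihood is therefore not enough to remove the dependence on $K$. Both results concern exponential families and do not cover rankings, where each choice is made from a set determined by the earlier choices.

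In this paper, we answer the question for independent Plackett-Luce rankings under any fixed design. If rankings are observed to depth at most $k$ and the error probability is $\delta\le1/4$, the worst-case level is

$$
\log\frac1\beta=n\log k+\log\frac1\delta+O\!\left(n\log\Big(2+\log k+\tfrac1n\log\tfrac1\delta\Big)\right).
$$

Neither the sample size nor the range of the strengths appears. The factor $\log k$, which the chi-square approximation misses, cannot be avoided even if only one comparison is of interest.

Section 2 presents the model. Section 3 gives an explicit bound for random utility models, followed by the two main theorems. Section 4 applies them to label ranking. The proofs of the theorems are in Appendices A and B. Throughout, $C$ denotes a positive absolute constant whose value may change from line to line.

## 2. The imprecise Plackett-Luce model

### 2.1. Designs and likelihood

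The labels are $[n]=\{1,\dots,n\}$, with $n\ge2$. We describe their strengths by the vector $\theta\in\mathbb R^n$ of log-strengths.

A *design of depth at most $k$* is a fixed list $(S_r,k_r)_{r\le K}$, with $S_r\subseteq[n]$ and $1\le k_r\le\min\{k,|S_r|-1\}$. Observation $r$ is the ordered list $\tau_r=(\tau_r(1),\dots,\tau_r(k_r))$ of the first $k_r$ labels of $S_r$. When $k_r=|S_r|-1$, it is a complete ranking of $S_r$.

We call $c=(r,s)$, for $s\le k_r$, a *choice*. Its winner is $i_c=\tau_r(s)$, and its set of candidates is $R_c=S_r\setminus\{\tau_r(1),\dots,\tau_r(s-1)\}$. Under the Plackett-Luce (PL) model with independent observations, the sample $\mathcal T=(\tau_1,\dots,\tau_K)$ has probability

$$
P_\theta(\mathcal T)=\prod_c\frac{e^{\theta_{i_c}}}{\sum_{j\in R_c}e^{\theta_j}}.
$$

Equivalently, observation $r$ sorts $S_r$ by decreasing utility $\theta_i+G_{r,i}$, where the $G_{r,i}$ are independent standard Gumbel variables [20]. It can also be generated by a race between independent exponential clocks of rates $e^{\theta_i}$.

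The true parameter is $\theta^\circ$, and $\mathbb P$ and $\mathbb E$ refer to it. We write

$$
\hat L(\mathcal T)=\sup_\theta P_\theta(\mathcal T),\qquad W=\log\frac{\hat L(\mathcal T)}{P_{\theta^\circ}(\mathcal T)}.
$$

The supremum need not be attained.

### 2.2. Likelihood cuts and cautious predictions

For $0<\beta<1$, the *$\beta$-cut* is

$$
B_\beta=\{\theta:P_\theta(\mathcal T)\ge\beta\hat L(\mathcal T)\}.
$$

It contains $\theta^\circ$ exactly when $W\le\log(1/\beta)$.

A set $\Theta$ of parameters *predicts $i\succ j$* if $\theta_i>\theta_j$ for all $\theta\in\Theta$. Three sets of rankings are associated with $\Theta$ in [1]:

- the E-admissible rankings $\mathcal E_\Theta$, which are most probable under some $\theta\in\Theta$;
- the maximal rankings $\mathcal M_\Theta$, for which no other ranking is more probable under every $\theta\in\Theta$;
- the rankings $\mathcal P_\Theta$ that respect all predicted comparisons.

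They satisfy $\mathcal E_\Theta\subseteq\mathcal M_\Theta\subseteq\mathcal P_\Theta$. If $\theta^\circ\in\Theta$, all three contain every modal ranking of the true model, and every predicted comparison is correct.

**Example 1.** Suppose that all true strengths are equal and that one complete ranking is observed. Spreading the log-strengths far apart in the observed order gives $\hat L=1$, so $W=\log n!$. For $n=5$ this is about $4.79$, whereas the chi-square rule at level $95\%$ gives $\log(1/\beta)\approx4.74$. That cut never contains the true parameter. ♦

## 3. Guaranteed inference with likelihood cuts

### 3.1. An explicit bound for random utility models

Give $k_r+1-s$ points to the label in position $s$ of $\tau_r$, and none to the labels that are not listed. Let $b(\tau_r)\in\mathbb Z^n$ be the resulting vector, and let $b=\sum_r b(\tau_r)$ be the vector of *Borda scores*. For $Y\subseteq[n]$, put $b_Y=\sum_{i\in Y}b_i$. The total $b_{[n]}$ is fixed by the design.

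The Borda scores are not in general a sufficient statistic. They nevertheless have the property of sufficient statistics on which the method of types [7] relies. For a partition $\Pi$ of $[n]$, let $V_\Pi$ be the space of real vectors that are constant on its blocks.

**Proposition 1.** *Let the observations be obtained by sorting utilities $\theta_i+G_{r,i}$, where the noise $(G_{r,i})$ has any joint density not depending on $\theta$. For every partition $\Pi$, every $\theta\in\mathbb R^n$ and every $y\in\mathbb Z^\Pi$,*

$$
\sum_{\mathcal T:\ (b_A)_{A\in\Pi}=y}\ \sup_{g\in V_\Pi}P_{\theta+g}(\mathcal T)\le1.
$$

*Proof.* Choose any $g^{\mathcal T}\in V_\Pi$ for each sample in the sum. Using the same noise for all samples, let $\Omega_{\mathcal T}$ be the event that the parameter $\theta+g^{\mathcal T}$ produces $\mathcal T$ without ties. It suffices to show that these events are disjoint.

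Let $\mathcal T'\ne\mathcal T$ be another sample in the sum. On $\Omega_{\mathcal T}$, the rearrangement inequality gives

$$
\sum_r\big\langle b(\tau_r)-b(\tau'_r),\ \theta+g^{\mathcal T}+G_r\big\rangle>0.
$$

The contribution of $g^{\mathcal T}$ vanishes, because the two samples have the same block scores. Hence $\sum_r\langle b(\tau_r)-b(\tau_r'),\theta+G_r\rangle$ is positive on $\Omega_{\mathcal T}$. By symmetry, it is negative on $\Omega_{\mathcal T'}$. ∎

Sums of maximised likelihoods go back to Shtarkov [16], and holding the noise fixed while the parameter varies goes back to Dempster [8]. The monotonicity of choices in utilities is familiar in econometrics [15].

Take $\Pi$ to be the partition into singletons. Since $b$ has at most $(Kk+1)^{n-1}$ possible values,

$$
\mathbb E e^W\le\sum_{\mathcal T}\hat L(\mathcal T)\le(Kk+1)^{n-1},
\qquad\text{so}\qquad
\mathbb P(W>t)\le(Kk+1)^{n-1}e^{-t}. \tag{1}
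$$

This covers Thurstone's model as well as the PL model, but it deteriorates as $K$ grows.

### 3.2. The Plackett-Luce case

For the PL model, the dependence on $K$ can be removed. We also control the size of the cut. Let $p_c$ be the true distribution of the winner of choice $c$ given $R_c$, so that $p_c(i)\propto e^{\theta_i^\circ}\mathbf 1\{i\in R_c\}$. Define

$$
w_{ij}=\mathbb E\sum_c p_c(i)p_c(j),\qquad D(h)=\sum_{i<j}w_{ij}\min\{(h_i-h_j)^2,1\}.
$$

Without the truncation at $1$, $D$ would be the quadratic form of the Fisher information at $\theta^\circ$.

**Theorem 1.** *Consider the PL model with any design of depth at most $k$ and any $\theta^\circ\in\mathbb R^n$. For every $t\ge n$, with probability at least*

$$
1-k^n\left(\frac{Ct}{n}\right)^{2n}e^{-t},
$$

*the cut $B_{e^{-t}}$ contains $\theta^\circ$, and all its elements $\theta$ satisfy $D(\theta-\theta^\circ)\le Ct$.*

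The proof is in Appendix A. Its main difficulty is that the set $\{D\le Ct\}$ may be unbounded and non-convex. We reduce $\theta-\theta^\circ$ modulo $2\pi$. The remainders can be covered by a small net, and the integer parts are constant on the blocks of a partition with little weight between blocks. The Borda scores of such blocks fluctuate little, so Proposition 1 handles the integer parts however large they are.

### 3.3. The optimal level

We now compare the strongest and the weakest of the guarantees in Section 2.2. Both are required for all designs of depth at most $k$ on $n$ labels and all $\theta^\circ$:

- $t_{\rm cov}(n,k,\delta)$ is the infimum of the $t>0$ for which $\mathbb P(\theta^\circ\notin B_{e^{-t}})\le\delta$;
- $t_{\rm pair}(n,k,\delta)$ is the infimum of the $t>0$ for which $\mathbb P(B_{e^{-t}}\text{ predicts }2\succ1)\le\delta$ whenever $\theta_1^\circ>\theta_2^\circ$.

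The levels needed for $\mathcal E_\Theta$, $\mathcal M_\Theta$ or $\mathcal P_\Theta$ to contain the true modal rankings lie between these two numbers.

**Theorem 2.** *Let $1\le k\le n-1$ and $0<\delta\le1/4$, and put $u=\log k+\frac1n\log\frac1\delta$. For the PL model,*

$$
\max\{c_0n,\ nu-Cn\log(2+u)\}\ \le\ t_{\rm pair}\ \le\ t_{\rm cov}\ \le\ nu+Cn\log(2+u),
$$

*where $c_0>0$ is an absolute constant. In particular, both levels have order $n\log(k+1)+\log(1/\delta)$, and both equal $(1+o(1))\big(n\log k+\log(1/\delta)\big)$ as $u\to\infty$.*

The proof is in Appendix B. Example 1 already suggests the lower bound for $t_{\rm cov}$. The next example shows how the same overfitting can be turned against a single comparison.

**Example 2.** Let $n\ge4$, $\gamma=\log(k+1)$ and $0<\eta\le\gamma/2$. Take

$$
\theta_1^\circ=\gamma+\eta,\qquad\theta_2^\circ=\gamma,\qquad\theta_3^\circ=-\gamma,\qquad\theta_a^\circ=0\quad(a\ge4).
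$$

The design has four parts:

1. Labels $1$ and $3$ are compared $N$ times, with $N$ large.
2. Each label $a\ge4$ is compared once with $2$ and once with $3$.
3. The labels $a\ge4$ are split into $\lceil(n-3)/(k+1)\rceil$ groups of size at most $k+1$, and each group of at least two labels is completely ranked once.
4. Labels $1$ and $2$ are compared $J$ times.

Part 2 places most of the labels $a\ge4$ between $2$ and $3$. Fitting part 3 requires spreading these labels out, which pushes $2$ far above $3$. Part 1 prevents label $1$ from following. The likelihood therefore strongly supports the false comparison $2\succ1$. ♦

## 4. Application to label ranking

In the instance-based method of [1], the sample consists of the rankings attached to $K$ neighbours of a new instance. Assume that these are independent draws from one PL model, and that labels go missing independently of the rankings. The restriction of a PL ranking to a subset is again a PL ranking. Conditionally on the observed subsets, we thus have a design of depth at most $n-1$.

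By (1) and Theorem 2, for $\delta\le1/4$, each of the choices

$$
\beta=\frac{\delta}{(K(n-1)+1)^{n-1}}
\qquad\text{and}\qquad
\beta=\frac{\delta}{(n-1)^n(2+u)^{Cn}},\quad u=\log(n-1)+\tfrac1n\log\tfrac1\delta,
$$

makes all predicted comparisons agree with the true strengths, with probability at least $1-\delta$. The second choice does not depend on the number of neighbours.

The second part of Theorem 1 shows that this guarantee does not come from always abstaining.

**Example 3.** Suppose that the $K$ rankings are complete and that all ratios of true strengths are at most $\kappa$. A third label precedes both $i$ and $j$ with probability at least $1/(3\kappa)$. In each ranking, $i$ and $j$ are therefore both candidates in at least $n/(3\kappa)$ choices on average, so $w_{ij}\ge K/(3\kappa^3n)$.

Put $\phi_{ij}=\min\{(h_i-h_j)^2,1\}$. Summing $\phi_{ij}\le2\phi_{il}+2\phi_{lj}$ over $l$ gives $\phi_{ij}\le12\kappa^3D(h)/K$. On the event of Theorem 1, the cut thus predicts the correct order of every pair with

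$$
\min\{(\theta_i^\circ-\theta_j^\circ)^2,1\}>C\kappa^3t/K.\qquad ♦
$$

## 5. Conclusions and perspectives

For a well-specified PL model and a fixed design, a likelihood cut can be calibrated from the number of labels, the depth and the confidence level alone. For deep rankings, the worst-case level is $\log(1/\beta)\sim n\log k+\log(1/\delta)$. This is so whether one wants to cover the parameter, to keep the true ranking E-admissible or maximal, or only to protect one comparison.

We have not optimised the constant in Theorem 1, and (1) is the bound to use numerically on small problems. For fixed $\delta$ and large $k$, the remainder $O(n\log\log k)$ may not be optimal. The lower bound concerns worst-case designs, and it would be useful to identify those for which a level of order $n$ suffices. Finally, Proposition 1 holds for general random utilities, which raises the question of which other noise distributions admit a bound free of the sample size.

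## Appendix A. Proof of Theorem 1

Write $\theta=\theta^\circ+h$ and $p_c^h(i)\propto p_c(i)e^{h_i}$. Then $W=\sup_h\ell(h)<\infty$, where

$$
\ell(h)=\sum_c\Big(h_{i_c}-\log\sum_jp_c(j)e^{h_j}\Big).
$$

For a probability vector $p$ and $\psi\in\mathbb C^n$, let

$$
\operatorname{Var}_p(\psi)=\min_{a\in\mathbb C}\sum_ip(i)|\psi_i-a|^2=\sum_{i<j}p(i)p(j)|\psi_i-\psi_j|^2.
$$

The observed and expected information are

$$
\hat I(\psi)=\sum_c\operatorname{Var}_{p_c}(\psi),\qquad I(\psi)=\mathbb E\hat I(\psi)=\sum_{i<j}w_{ij}|\psi_i-\psi_j|^2.
$$

We write $H^2(q,p)=\sum_i(\sqrt{q(i)}-\sqrt{p(i)})^2$, which is at most $\mathrm{KL}(q\|p)$, and $\hat H(h)=\sum_cH^2(p_c^h,p_c)$. The map $\chi(x)=\exp(\sqrt{-1}\,x)$ acts on vectors coordinatewise.

We use the standard volume bound: every subset of the unit ball of a norm on $\mathbb C^n$ contains an $\varepsilon$-net of at most $(1+2/\varepsilon)^{2n}$ points.

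### A.1. Concentration

The choices within a ranking are dependent. The first lemma shows that this costs only a constant factor, whatever the depth.

**Lemma 1.** *(a) If $\psi\in\mathbb C^n$ satisfies $|\psi_i-\psi_j|\le1$ for all $i,j$, then*

$$
\mathbb E\,e^{I(\psi)/2-\hat I(\psi)}\le1,\qquad\mathbb E\,e^{\hat I(\psi)/4-I(\psi)/2}\le1.
$$

*(b) For every $Y\subseteq[n]$,*

$$
\mathbb E\exp\Big(\frac{b_Y-\mathbb Eb_Y}{k}-4\hat I(\mathbf 1_Y)\Big)\le1.
$$

*Proof.* By independence, it suffices to treat one observation $(S,k')$. Put $q=|S|-k'\ge1$, $v_i=e^{\theta_i^\circ}$, $v(R)=\sum_{i\in R}v_i$ and $p_R(i)=v_i/v(R)$ for $i\in R$. Let $\xi_i$ be independent exponential clocks of rates $v_i$.

(a) Let

$$
f(R)=v(R)\operatorname{Var}_{p_R}(\psi)=\min_a\sum_{j\in R}v_j|\psi_j-a|^2.
$$

For $i\in R$ and $|R|\ge2$,

$$
0\le f(R)-f(R\setminus i)\le v_i,\qquad f(R)\le v(R\setminus i). \tag{2}
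$$

The two upper bounds follow by taking for $a$ the weighted mean of $\psi$ on $R\setminus i$, and $a=\psi_i$, respectively.

For $|R|\ge q$, let $U(R)$ be the expected sum of the variances over the choices made from $R$ until $q$ labels remain. The process $R_x=\{j\in R:\xi_j>x\}$ stays in each visited state $R'$ for a mean time $1/v(R')$. Hence

$$
U(R)=\mathbb E\int_0^\infty f(R_x)\mathbf 1\{|R_x|>q\}\,dx.
$$

Let $|R|>q$, and compare $U(R)$ with $U(R\setminus i)$ using the same clocks. The integrands agree for $x\ge\xi_i$. For $x<\xi_i$, (2) shows that their difference lies in $[0,v_i]$ if $|R_x\setminus i|>q$, and in $[0,v(R_x\setminus i)]$ if $|R_x\setminus i|=q$. Otherwise it is zero. Therefore

$$
0\le U(R)-U(R\setminus i)\le v_i\,\mathbb E\xi_i+\mathbb E\int_0^\infty v(R_x\setminus i)\mathbf 1\{|R_x\setminus i|=q\}\,dx=2.
$$

The variables $\Delta_c=U(R_c)-U(R_c\setminus i_c)$ thus lie in $[0,2]$. By the definition of $U$, their conditional mean given the earlier choices is $\operatorname{Var}_{p_c}(\psi)$. Their sum telescopes to the constant $U(S)=I(\psi)$.

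For every real $\lambda$, convexity gives $e^{\lambda\Delta_c}\le1+\frac{e^{2\lambda}-1}{2}\Delta_c$. Successive conditioning then yields

$$
\mathbb E\exp\Big(\lambda I(\psi)-\frac{e^{2\lambda}-1}{2}\hat I(\psi)\Big)\le1.
$$

Take $\lambda=\pm1/2$, and use $(e-1)/2\le1$ and $(1-e^{-1})/2\ge1/4$.

(b) We have $b_Y=\sum_{s\le k'}N_s$, where $N_s$ counts the labels of $Y$ in the first $s$ positions. Consider a choice with candidates $R$ and winner $i$. If it comes after position $s$, it does not change the conditional expectation of $N_s$. Otherwise it changes it by

$$
\mathbb E|F(R)\cap Y|-\mathbb E|F(R\setminus i)\cap Y|,
$$

where $F(R)$ consists of the $|S|-s$ labels of $R$ with the largest clocks. The set $F(R\setminus i)$ either equals $F(R)$ or is obtained from it by replacing $i$ with another label. The change therefore lies in $[0,1]$ if $i\in Y$, and in $[-1,0]$ if $i\notin Y$.

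The increment $d(i)$ of the Doob martingale of $b_Y/k$ satisfies the same bounds. As it has mean zero,

$$
\sum_ip_R(i)d(i)^2\le\sum_ip_R(i)|d(i)|\le2\min\{p_R(Y),1-p_R(Y)\}\le4\operatorname{Var}_{p_R}(\mathbf 1_Y).
$$

We conclude by successive conditioning, using $e^d\le1+d+d^2$ for $|d|\le1$. ∎

**Lemma 2.** *For $t\ge n$, there is an event $\mathcal G_t$ of probability at least $1-e^{-t}$ on which, for all $z,h\in\mathbb R^n$ and all $Y\subseteq[n]$,*

$$
\hat I(z)\le C\big(I(z)+t\|z\|_\infty^2\big), \tag{3}
$$

$$
b_Y-\mathbb Eb_Y\le Ck\big(I(\mathbf 1_Y)+t\big), \tag{4}
$$

$$
D(h)\le C\big(\hat H(h)+t\big). \tag{5}
$$

*Proof.* Put $x=9t$, and define two norms on $\mathbb C^n$ by

$$
\nu(\psi)^2=I(\psi)+4x\|\psi\|_\infty^2,\qquad\hat\nu(\psi)^2=\hat I(\psi)+4x\|\psi\|_\infty^2.
$$

Fix $\psi\ne0$ and apply Lemma 1(a) to $\psi/(2\|\psi\|_\infty)$. By Markov's inequality, with probability at least $1-2e^{-x}$,

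$$
I(\psi)\le2\hat I(\psi)+8x\|\psi\|_\infty^2,\qquad\hat I(\psi)\le2I(\psi)+16x\|\psi\|_\infty^2.
$$

These imply $\nu(\psi)/2\le\hat\nu(\psi)\le3\nu(\psi)$.

Take a $1/16$-net of the unit sphere of $\nu$ with at most $33^{2n}$ points. Let $\mathcal G_t$ be the event that this comparison holds on the net, and that $b_Y-\mathbb Eb_Y\le k(4\hat I(\mathbf 1_Y)+x)$ for all $Y$. By Lemma 1(b) and a union bound, it fails with probability at most $(2\cdot33^{2n}+2^n)e^{-9t}\le e^{-t}$.

On $\mathcal G_t$, the maximum $M$ of $\hat\nu$ on the sphere satisfies $M\le3+M/16$, so $M\le4$. Its minimum is then at least $1/2-4/16$. Hence $\nu/4\le\hat\nu\le4\nu$ everywhere, which proves (3) and (4).

For (5), fix a choice $c$ and put $a_j=\log(p_c^h(j)/p_c(j))$ for $j\in R_c$. This differs from $h_j$ by a constant. Since $\min\{|a|,2\}\le4|e^{a/2}-1|$, we have, for $0\le\omega\le1$,

$$
\operatorname{Var}_{p_c}(\chi(\omega h))\le\sum_jp_c(j)\min\{a_j^2,4\}\le16H^2(p_c^h,p_c).
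$$

Summing over $c$ and using $\nu\le4\hat\nu$ gives $I(\chi(\omega h))\le C(\hat H(h)+t)$. Finally,

$$
\int_0^1|\chi(\omega a)-1|^2\,d\omega=2\Big(1-\frac{\sin a}{a}\Big)\ge\frac14\min\{a^2,1\}.
$$

Thus $D(h)\le4\int_0^1I(\chi(\omega h))\,d\omega$, and (5) follows. ∎

### A.2. Approximate maximisers

**Lemma 3.** *For every sample:*

*(a) $\hat H(h)\le4W-2\ell(h)$ for all $h\in\mathbb R^n$;*

*(b) there is an $h$ with $\hat H(h)\le W$ such that, for all real $z$ with $\|z\|_\infty\le1/2$,*

$$
\ell(h+z)\ge W-1-2\hat I(z)-8W\|z\|_\infty^2.
$$

*Proof.* Direct calculation gives

$$
\ell(h+z)=\ell(h)+\langle\nabla\ell(h),z\rangle-\sum_c\mathrm{KL}(p_c^h\|p_c^{h+z}). \tag{6}
$$

For $\lambda>0$, let $h^\lambda$ maximise $\ell(h)-\lambda\|h\|_2^2/2$. Then $\nabla\ell(h^\lambda)=\lambda h^\lambda$, and comparison with $h=0$ gives $\lambda\|h^\lambda\|_2^2\le2W$. As $\lambda\to0$, we therefore have $\nabla\ell(h^\lambda)\to0$. Comparison with an arbitrary $h$ gives $\ell(h^\lambda)\to W$.

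By (6), for every $h$,

$$
\sum_cH^2(p_c^{h^\lambda},p_c^h)\le W-\ell(h)+\langle\nabla\ell(h^\lambda),h\rangle.
$$

Taking $h=0$ gives $\hat H(h^\lambda)\le W$. Part (a) follows from the triangle inequality for the Hellinger distance, on letting $\lambda\to0$.

For (b), take $h=h^\lambda$ with $\ell(h)\ge W-1/2$ and $\|\nabla\ell(h)\|_1\le1$. Let $\bar z$ be the mean of $z$ under $p_c^h$. Since $|z_j-\bar z|\le1$,

$$
\mathrm{KL}(p_c^h\|p_c^{h+z})=\log\sum_jp_c^h(j)e^{z_j-\bar z}\le\operatorname{Var}_{p_c^h}(z).
$$

Now centre $z$ at its mean under $p_c$, and use $q\le2p+2(\sqrt q-\sqrt p)^2$. This gives

$$
\operatorname{Var}_{p_c^h}(z)\le2\operatorname{Var}_{p_c}(z)+8\|z\|_\infty^2H^2(p_c^h,p_c).
$$

Substitution in (6) proves (b). ∎

### A.3. Covering the parameters

For a vector $m$, let $\operatorname{cut}(m)$ be the sum of $w_{ij}$ over the pairs with $m_i\ne m_j$. For a partition $\Pi$, let $\operatorname{cut}(\Pi)$ be the sum over the pairs in different blocks.

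**Lemma 4.** *Let $\rho>0$ and $0<\varepsilon\le1/4$. There is a set $\mathcal N\subset\mathbb R^n$ of at most $(3/\varepsilon)^{2n}$ points such that every $h$ with $D(h)\le\rho$ satisfies $h+z=x+2\pi m$ for some $x\in\mathcal N$, $m\in\mathbb Z^n$ and $z\in\mathbb R^n$ with*

$$
\|z\|_\infty\le2\varepsilon,\qquad I(z)\le64\varepsilon^2\rho,\qquad\operatorname{cut}(m)\le2\rho.
$$

*Proof.* Since $I(\chi(h))\le4D(h)$, the set $\{\chi(h):D(h)\le\rho\}$ lies in the unit ball of the norm $\max\{\|\psi\|_\infty,\sqrt{I(\psi)/(4\rho)}\}$. Take an $\varepsilon$-net inside this set, and write it as $\{\chi(x):x\in\mathcal N\}$ with $D(x)\le\rho$.

Given $h$, let $\chi(x)$ be a net point within distance $\varepsilon$ of $\chi(h)$. Choose $z\in(-\pi,\pi]^n$ and $m\in\mathbb Z^n$ with $h+z=x+2\pi m$. Then

$$
\chi(z)-1=\chi(-h)\big(\chi(x)-\chi(h)\big).
$$

For $|a|\le\pi$ we have $|a|\le2|\chi(a)-1|$. It follows that $\|z\|_\infty\le2\varepsilon\le1/2$, and then that $I(z)\le4I(\chi(z))$. The product inequality

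$$
\sqrt{I(\psi\psi')}\le\|\psi\|_\infty\sqrt{I(\psi')}+\|\psi'\|_\infty\sqrt{I(\psi)}
$$

gives $\sqrt{I(\chi(z))}\le4\varepsilon\sqrt\rho$, hence the bound on $I(z)$.

If $m_i\ne m_j$, then $2\pi\le|h_i-h_j|+|x_i-x_j|+1$, so one of the two differences is at least $1$. Thus $\operatorname{cut}(m)\le D(h)+D(x)\le2\rho$. ∎

The next lemma is Karger's random contraction argument [11].

**Lemma 5.** *For $\rho>0$, there is a random partition $\Pi$ that always satisfies $\operatorname{cut}(\Pi)\le4\rho$, and such that each $m$ with $\operatorname{cut}(m)\le2\rho$ belongs to $V_\Pi$ with probability at least $2^{-n}$.*

*Proof.* Start from the singletons. While the cut of the current partition exceeds $4\rho$, draw a pair $\{i,j\}$ in different blocks with probability proportional to $w_{ij}$, and merge the two blocks. There are at most $n-1$ steps. At each of them, $m_i=m_j$ with conditional probability at least $1/2$. ∎

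### A.4. End of the proof

Fix $t\ge n$, and let $\mathcal S$ be the set of samples in $\mathcal G_t$ with $t\le W\le2t$. For such a sample, (5) shows that the vector $h$ of Lemma 3(b) satisfies $D(h)\le\rho$, where $\rho=C_1t$ for an absolute constant $C_1$.

Apply Lemmas 4 and 5 with this $\rho$ and with $\varepsilon=\frac14\sqrt{n/t}$. The set $\mathcal N$ and the law of $\Pi$ do not depend on the sample, and $|\mathcal N|\le(144t/n)^n$.

The vector $z$ of Lemma 4 satisfies $t\|z\|_\infty^2\le n/4$ and $I(z)\le Cn$. By (3), $\hat I(z)\le Cn$. Lemma 3(b) then gives $\ell(x+2\pi m)\ge W-Cn$. Since $m\in V_\Pi$ with probability at least $2^{-n}$, every $\mathcal T\in\mathcal S$ satisfies

$$
\hat L(\mathcal T)\le e^{Cn}2^n\sum_{x\in\mathcal N}\mathbb E_\Pi\sup_{g\in V_\Pi}P_{\theta^\circ+x+g}(\mathcal T). \tag{7}
$$

Fix a possible value of $\Pi$. For $\mathcal T\in\mathcal S$, let $Y$ be the union of the blocks $A$ with $b_A>\mathbb Eb_A$. Then $I(\mathbf 1_Y)\le\operatorname{cut}(\Pi)\le4\rho$. The total score is constant, so (4) gives

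$$
\sum_{A\in\Pi}|b_A-\mathbb Eb_A|=2(b_Y-\mathbb Eb_Y)\le Ckt.
$$

In dimension at most $n$, the number of integer points in an $\ell_1$-ball of centre $\mu$ and radius $a$ is at most

$$
e^n\prod_j\sum_{y\in\mathbb Z}e^{-n|y-\mu_j|/a}\le e^n(2+2a/n)^n.
$$

Hence $(b_A)_{A\in\Pi}$ takes at most $(Ckt/n)^n$ values on $\mathcal S$. Summing (7) over $\mathcal S$, and applying Proposition 1 to each of these values, we obtain

$$
\sum_{\mathcal T\in\mathcal S}\hat L(\mathcal T)\le k^n(Ct/n)^{2n}.
$$

On $\mathcal S$ we have $P_{\theta^\circ}(\mathcal T)\le e^{-t}\hat L(\mathcal T)$. Adding the probability that $\mathcal G_t$ fails,

$$
\mathbb P(t\le W\le2t)\le k^n(Ct/n)^{2n}e^{-t}.
$$

We apply this bound at $2^jt$ for every $j\ge0$. Since $t\ge n$,

$$
\sum_{j\ge0}4^{jn}e^{-(2^j-1)t}\le\Big(\sum_{j\ge0}4^je^{1-2^j}\Big)^n\le C^n.
$$

It follows that $\mathbb P(W\ge t)\le k^n(Ct/n)^{2n}e^{-t}$.

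Finally, suppose that $\mathcal G_t$ holds and that $W\le t$. Then $\theta^\circ\in B_{e^{-t}}$. Any $\theta^\circ+h$ in this cut has $\ell(h)\ge W-t$. Lemma 3(a) gives $\hat H(h)\le4t$, and (5) gives $D(h)\le Ct$. ∎

## Appendix B. Proof of Theorem 2

### B.1. Upper bound

A cut containing $\theta^\circ$ makes no false prediction, so $t_{\rm pair}\le t_{\rm cov}$.

Let $t=nu+C_2n\log(2+u)$. The failure probability in Theorem 1 is at most

$$
\delta\,\big[C^2(1+C_2)^2(2+u)^{2-C_2}\big]^n.
$$

For a large enough absolute constant $C_2$, we have $t\ge n$ and this is at most $\delta$.

### B.2. Two reductions for the lower bound

Let

$$
W_{12}=\log\frac{\hat L(\mathcal T)}{\sup_{\theta_1\ge\theta_2}P_\theta(\mathcal T)}.
$$

If $W_{12}>t$, then $B_{e^{-t}}$ predicts $2\succ1$. To prove $t_{\rm pair}\ge t_0$, it therefore suffices to find a design and a parameter with $\theta_1^\circ>\theta_2^\circ$ and $\mathbb P(W_{12}\ge t_0)>\delta$.

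Take $J=\lfloor\log_2(1/\delta)\rfloor-1\ge1$, so that $2^{-J}\ge2\delta$. In Example 2, choose $\eta$ so small that label $2$ wins all $J$ comparisons with label $1$ with probability at least $0.9\cdot2^{-J}$. If these are the only observations, this outcome gives $W_{12}=J\log2$. Hence, for every $n\ge2$,

$$
t_{\rm pair}\ge J\log2\ge\max\{\log2,\ \log(1/\delta)-2\log2\}. \tag{8}
$$

This proves the lower bound of the theorem when $n$ is below any fixed constant. From now on, $n\ge4$.

We next eliminate part 1 of Example 2. Write the likelihood as $L_1(\theta_1-\theta_3)L_2(\theta)$, where $L_1$ comes from part 1 and $L_2\le1$ from the other parts. Let $\hat d$ maximise $L_1$, and put

$$
Q=\sup\{L_2(\theta):\theta_1-\theta_3=\hat d\},\qquad
Q'=\sup\{L_2(\theta):\theta_1\ge\theta_2,\ \theta_2-\theta_3\le3\gamma\}.
$$

The quantity $Q'$ takes finitely many positive values, which do not depend on $N$. Let $q_0$ be the smallest.

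As $N\to\infty$, the law of large numbers gives $\hat d\to2\gamma+\eta<3\gamma$ and $\sup_{d\ge3\gamma}L_1(d)/L_1(\hat d)\to0$ in probability. For large $N$, there is thus an event of probability at least $0.9$, depending only on part 1, on which $\hat d$ exists, $\hat d\le3\gamma$, and this ratio is at most $q_0$.

If $\theta_1\ge\theta_2$, then either $\theta_1-\theta_3\ge3\gamma$ or $\theta_2-\theta_3\le3\gamma$. On the above event, the likelihood is at most $L_1(\hat d)Q'$ in both cases. Therefore

$$
W_{12}\ge\log(Q/Q'). \tag{9}
$$

### B.3. The leading term

Call a label $a\ge4$ *regular* if it loses to $2$ and beats $3$, and let $X$ count the other labels $a\ge4$. Since $\mathbb EX\le2n/(k+1)$, we have $X\le20n/(k+1)$ with probability at least $0.9$.

By independence, the following hold together with probability at least $0.9^3\cdot2^{-J}>\delta$: inequality (9) with $\hat d\le3\gamma$, this bound on $X$, and the victory of label $2$ in all of part 4. We work on this event.

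*Lower bound on $Q$.* Give log-strength $-s$ to the label in position $s$ of its group, and set

$$
\theta_3=-(k+1),\qquad\theta_1=\theta_3+\hat d,\qquad\theta_2=3\gamma+\log(1+J/n).
$$

The factors of $L_2$ are bounded as follows.

- In part 2, the two comparisons of a label have joint probability at least $1/4$ if the label is regular, and at least $e^{-(\theta_2-\theta_3)}/4$ otherwise.
- In part 3, each choice has probability at least $1-e^{-1}\ge1/2$.
- Part 4 has probability at least $\exp(-Je^{\theta_1-\theta_2})\ge e^{-n}$.

Since $\theta_2-\theta_3\le4(k+1)+\log(1+J/n)$,

$$
\log Q\ge-Cn-X(\theta_2-\theta_3)\ge-Cn\log(2+J/n). \tag{10}
$$

*Upper bound on $Q'$.* Let $\theta$ satisfy the constraints defining $Q'$. Part 4 has probability at most $2^{-J}$. Let $\Delta(x)$ be the distance from $x$ to the interval $[\theta_3,\theta_3+3\gamma]$. The two comparisons of a regular label $a$ have joint probability at most $e^{-\Delta(\theta_a)}$.

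The Gumbel density $\varphi(x)=e^{-x-e^{-x}}$ is at most $e^{-|x|}$. By the triangle inequality, $\varphi(x-\theta_a)e^{-\Delta(\theta_a)}\le e^{-\Delta(x)}$.

Consider a group with $m$ regular labels. The probability of its ranking is at most the probability that these $m$ labels appear in the observed order. Together with their comparisons, the group thus contributes at most

$$
\int_{x_1>\dots>x_m}\prod_{s=1}^me^{-\Delta(x_s)}\,dx=\frac{(3\gamma+2)^m}{m!}\le(3\gamma+2)^m\,e^{k+1-m\gamma},
$$

where the last step uses $(k+1)^m/m!\le e^{k+1}$. The numbers $m$ sum to $n-3-X$, and there are at most $2n/(k+1)$ groups. As $(3+X)\gamma\le Cn$,

$$
\log Q'\le-J\log2-n\gamma+n\log(3\gamma+2)+Cn. \tag{11}
$$

Combining (9), (10) and (11) gives $t_{\rm pair}\ge nu-Cn\log(2+u)$.

### B.4. The linear term

It remains to show that $t_{\rm pair}\ge c_0n$ for large $n$. This is the classical incidental-parameter bias [13], in the form found by Andersen [3].

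Keep only parts 1 and 2 of Example 2, with $\gamma=\log2$. This design has depth one, and (9) still holds with probability at least $0.9$. Here $L_2$ does not depend on $\theta_1$.

Put $\sigma(y)=1/(1+e^{-y})$, fix $\theta_2-\theta_3=2y$, and take the supremum over each $\theta_a$ with $a\ge4$. A regular label contributes $\sigma(y)^2$. A label that beats $2$ and loses to $3$ contributes $\sigma(-y)^2$. Every other label contributes $1$.

The proportions of the first two kinds tend in probability to $4/9$ and $1/9$. The resulting log-likelihood, divided by $n$, is concave in $y$ and converges to

$$
\Phi(y)=\tfrac89\log\sigma(y)+\tfrac29\log\sigma(-y).
$$

This strictly concave function is maximal at $y=\log4=2\gamma$, whereas $Q'$ imposes $y\le3\gamma/2$. Hence $n^{-1}\log(Q/Q')$ tends in probability to $\Phi(2\gamma)-\Phi(3\gamma/2)>0$. For all large $n$, we get $\mathbb P(W_{12}\ge c_0n)\ge0.8>\delta$. The remaining values of $n$ are covered by (8), after decreasing $c_0$.

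The last assertions of Theorem 2 follow because $\log(2+u)=o(u)$ as $u\to\infty$, while for bounded $u$ both levels have order $n$. ∎
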